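# Nearly optimal complexity, independent of the tensor size, for multi-step inertial doubly stochastic block term decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang and Cui introduced Midas-LL1, a multi-step inertial, block-randomized, variance-reduced method for the rank-$(L_r,L_r,1)$ block term decomposition. They bounded by $O(\varepsilon^{-2})$ the expected number of iterations it needs to find an $\varepsilon$-stationary point. We lower the exponent without changing the algorithm. Under their parameter condition, only $\tilde O(\varepsilon^{-17/16})$ iterates of the entire run fail to be $\varepsilon$-stationary, in expectation. Dividing the stepsizes by $\sqrt{\log(e/\varepsilon)}$ gives $\tilde O(\varepsilon^{-1})$, and the exponent $1$ is optimal for the method. For a class of regularizers containing the Tikhonov penalties, the bounds are uniform over tensors of bounded norm and of all sizes. For general convex semialgebraic regularizers they hold with size-dependent constants, and we prove that this dependence is unavoidable.

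## 1 Introduction

We study the regularized block term decomposition [1] of a tensor $\mathcal X\in\mathbb R^{I_1\times I_2\times I_3}$,

$$
\min_{A=(A_1,A_2,A_3)}\ \Phi(A)=f(A)+\sum_{n=1}^3h_n(A_n),\qquad
f(A)=\frac12\Big\|\mathcal X-\sum_{r=1}^R(A_{1,r}A_{2,r}^\top)\circ c_r\Big\|^2. \tag{1}
$$

Here $A_n=[A_{n,1},\dots,A_{n,R}]$ with $A_{n,r}\in\mathbb R^{I_n\times L_r}$ for $n=1,2$, and $A_3=[c_1,\dots,c_R]$. The functions $h_n$ are proper, closed, convex and bounded below. We normalize them to be nonnegative.

Proximal alternating linearized minimization [2] is a standard method for such problems. Driggs et al. [3] combined it with variance reduction, Fu et al. [4] sampled both blocks and fibers, and Liang et al. [5] studied multi-step inertia. Liu, Wang and Cui [6] united these ideas in Midas-LL1. For bounded iterates, their Theorem 2 states an $O(1/K)$ bound on the expected squared stationarity residual after $K$ iterations, which is a complexity of $O(\varepsilon^{-2})$. Other analyses of variance-reduced proximal methods have the same exponent [7, 8].

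Two kinds of better bounds are known. The first is dimension-free. For smooth problems with Lipschitz derivatives up to order three, acceleration gives $\tilde O(\varepsilon^{-5/3})$ [9], but smoothness alone cannot take deterministic first-order methods below $\varepsilon^{-8/5}$ [10]. The second uses the Kurdyka–Łojasiewicz (KŁ) inequality. Josz, Lai and Li [11] and Bensaid [12] obtain $O(\varepsilon^{-1})$ for deterministic methods on smooth objectives, with constants that depend on the individual function.

The KŁ approach is harder for stochastic methods. Under local error bounds, Yang et al. [13] obtain asymptotic almost sure rates for monotone methods. Zhang [8] shows that the KŁ inequality in expectation used in [3] can fail, and proves finite length when the limiting value is deterministic. These results do not give an expected complexity that is uniform in the data or in the dimension.

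Our contributions are the following.

1. We show that the values of $\Phi$ at $s$-stationary points lie in polylogarithmically many intervals of length $s$, with a bound **independent of $I_1,I_2,I_3$** (Theorem 1). This holds for Tikhonov-type regularizers, which may have nonsmooth parts (Assumption 2(A)).
2. We prove the complexity $\tilde O(\varepsilon^{-1-\kappa})$ and the rate $\tilde O(K^{-2/(1+\kappa)})$ for the expected squared residual (Theorem 2). Here $\kappa$ is an explicit ratio of variance to descent. It is at most $1/16$ in the parameter range of [6], and slightly smaller stepsizes give $\tilde O(\varepsilon^{-1})$. As in [6], the size of the tensor enters only through norm bounds and the parameters of the algorithm and its estimator.
3. We prove two lower bounds. The exponent $1$ cannot be improved for the method. For arbitrary convex semialgebraic regularizers, no size-independent exponent below $2$ is possible.

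Theorem 1 builds on Yomdin's quantitative Sard theory [14], whose constants depend on the dimension. We remove this dependence by a Lyapunov–Schmidt reduction, as in Smale's theorem [15], onto a truncated multilinear singular subspace [16]. Lerario, Rizzi and Tiberio [17] prove related Sard theorems for maps on Hilbert spaces that are well approximated by finite-dimensional ones. We need no assumption on the decay of the singular values of $\mathcal X$.

Section 2 collects preliminaries, and Section 3 states the algorithm and the assumptions. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. The notation $\tilde O$ hides powers of logarithms.

**Definition 1.** The residual of $A$ is $\varrho(A)=\operatorname{dist}(0,\partial\Phi(A))$, where $\partial\Phi(A)=\prod_n(\nabla_nf(A)+\partial h_n(A_n))$. The point $A$ is $\varepsilon$-stationary if $\varrho(A)\le\varepsilon$.

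### 2.1 Block term decomposition with rank-$(L_r,L_r,1)$

Let $\ell=\sum_rL_r$, and let $X_{(n)}$ be the mode-$n$ unfolding of $\mathcal X$, which has $I_n$ columns. Then

$$
f(A)=\tfrac12\|X_{(n)}-H_nA_n^\top\|^2,\qquad \nabla_nf(A)=A_nH_n^\top H_n-X_{(n)}^\top H_n,
$$

where $H_1=[c_r\otimes A_{2,r}]_r$, $H_2=[c_r\otimes A_{1,r}]_r$ and $H_3=[\operatorname{vec}(A_{1,r}A_{2,r}^\top)]_r$. Each $H_n=H_n(A)$ is bilinear in the other two factors. It satisfies $\|H_n(A)\|\le\prod_{m\ne n}\|A_m\|$, also for complex factors.

On a ball about the origin, $\nabla f$ therefore has a Lipschitz constant $C$ that depends only on the radius and on $\|\mathcal X\|$. By convexity of the $h_n$, points $A,B$ of the ball with $\varrho(A)<\infty$ satisfy

$$
\Phi(A)\le\Phi(B)+\varrho(A)\|A-B\|+C\|A-B\|^2. \tag{2}
$$

In [6], $f$ is divided by $I^3=I_1I_2I_3$. Replacing $\mathcal X$ by $\mathcal X/I^{3/2}$ and $A$ by $A/\sqrt I$ gives (1). This preserves the algorithm and its parameter condition, with rescaled stepsizes, and it only enlarges the residual. Thus $\|\mathcal X\|$ in (1) is the root mean square of the original entries.

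### 2.2 Semialgebraic sets and invariant regularizers

A set has *format* $m$ and *degree* $p\ge2$ if it is defined by a first-order formula with at most $m$ real variables, free or quantified, and at most $m$ polynomial equations or inequalities of degree at most $p$. The coefficients are arbitrary real numbers. A function is semialgebraic if its graph is such a set.

We use two standard facts. First, by cylindrical algebraic decomposition [18, Chapter 11], a subset of $\mathbb R$ of format $m$ and degree $p$ is a union of at most $p^{q(m)}$ points and intervals. Second, a semialgebraic function of one variable is $C^1$ outside a finite set. The next lemma is a nonsmooth form of Yomdin's estimate [14].

**Lemma 1.** *Let $E\subset[-c,c]^d$ be compact, and let the graph of $\psi:E\to\mathbb R$ have format $m$ and degree $p$. Suppose that, for some $s,c'>0$,*

$$
|\psi(u)-\psi(u')|\le s\|u-u'\|+c'\|u-u'\|^2\qquad(u,u'\in E).
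$$

*Then $\psi(E)$ is covered by $(1+2cd)p^q$ intervals of length $s$, where $q$ depends only on $m$.*

*Proof.* For $v\in\psi(E)$, let $\chi(v)$ be the lexicographically least point of the compact set $\psi^{-1}(v)$. The graph of $\chi$ has degree $p$ and format bounded in terms of $m$. Hence $\psi(E)$ and each fiber $\{v:\chi_i(v)=y\}$ have at most $p^q$ components.

Where $\chi$ is differentiable, the hypothesis gives $1\le s\sum_i|\chi_i'|$. A point with $\chi_i'\ne0$ is isolated in its fiber, so a change of variables gives $\int|\chi_i'|\le2cp^q$. Thus $\psi(E)$ has measure at most $2cdp^qs$ and at most $p^q$ components. ∎

**Lemma 2.** *Let $\phi$ be a proper closed convex function of a matrix, with $\phi(OB)=\phi(B)$ for all orthogonal $O$. For each $U$ there is a square matrix $W$ with $\operatorname{prox}_\phi(U)=UW$ and $\|W\|_2\le1$.*

*Proof.* Put $B=\operatorname{prox}_\phi(U)$ and $N=U-B\in\partial\phi(B)$. Then $\langle N,OB-B\rangle\le0$ for all orthogonal $O$. So the trace of $NB^\top$ equals its nuclear norm, and $NB^\top$ is symmetric positive semidefinite. It follows that $UU^\top\succeq BB^\top$. As in Douglas' lemma [19], the map $U^\top x\mapsto B^\top x$ extends to a linear contraction, which we take as $W^\top$. ∎

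## 3 The multi-step inertial doubly stochastic algorithm

**Algorithm 1 (Midas-LL1 [6]).** Fix $t\ge1$, stepsizes $\eta_k>0$, weights $\alpha_{k,i},\beta_{k,i}\in[0,1]$ and a point $A^0$. Set $A^k=A^0$ for $k<0$. For $k=0,1,\dots$:

1. Draw $n=\xi_k$ uniformly from $\{1,2,3\}$, independently of the past.
2. Form the extrapolations
$$
\tilde A_n^k=A_n^k+\sum_{i=1}^t\alpha_{k,i}(A_n^{k+1-i}-A_n^{k-i}),\qquad
\underline A_n^k=A_n^k+\sum_{i=1}^t\beta_{k,i}(A_n^{k+1-i}-A_n^{k-i}).
$$
Let $\underline A^k$ be $A^k$ with block $n$ replaced by $\underline A_n^k$.
3. Compute an estimate $\tilde\nabla_k=\nabla_nf(\underline A^k)+e_k$.
4. Set $A_n^{k+1}=\operatorname{prox}_{\eta_kh_n}(\tilde A_n^k-\eta_k\tilde\nabla_k)$ and keep the other blocks.

Fix a bounded Borel set $\mathcal K\ni A^0$ and a number $L\ge\sup_{A\in\mathcal K}\max_n\|H_n(A)\|_2^2$. Let $T=\inf\{k:A^k\notin\mathcal K\}$. The bounded-iterates setting of [6] corresponds to $T=\infty$, but we do not assume this.

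Let $\mathbb E_k$ denote expectation given the history before iteration $k$, and put

$$
d_k=\|A^k-A^{k-1}\|,\qquad S_k=\sum_{i=0}^td_{k-i}^2 .
$$

We need only the following part of [6, Definition 3].

**Definition 2.** The estimator is variance-reduced with constants $V_1,V_\Gamma\ge0$ and $\tau\in(0,1]$ if there are adapted variables $\Gamma_k\ge0$, with $\Gamma_0$ deterministic, such that for $k<T$,

$$
\mathbb E_k\|e_k\|^2\le\Gamma_k+V_1S_k,\qquad \mathbb E_k\Gamma_{k+1}\le(1-\tau)\Gamma_k+V_\Gamma S_k .
$$

We put $\gamma=(V_1+V_\Gamma/\tau)^{1/2}$.

**Remark 1.** These constants need not grow with the tensor. Split the mode-$n$ fibers into $J$ batches, so that $f=\sum_{j\le J}f_{n,j}$. The SAGA estimator stores matrices $s_{n,j}$, initially $\nabla_nf_{n,j}(A^0)$. It draws $j$ uniformly, returns $J(\nabla_nf_{n,j}(\underline A^k)-s_{n,j})+\sum_is_{n,i}$, and overwrites $s_{n,j}$ with the new gradient. Take

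$$
\Gamma_k=2J\sum_{n,j}\|\nabla_nf_{n,j}(A^{k-1})-s_{n,j}\|^2 .
$$

Each entry is overwritten with probability $1/(3J)$. Young's inequality then gives Definition 2 with $\Gamma_0=0$ and $\tau=1/(6J)$. The constant $\gamma$ depends only on $J$, $t$, $\|\mathcal X\|$ and $\sup_{\mathcal K}\|A\|$.

Put $\eta=\sup_k\eta_k$, $a_{t+1}=0$, and

$$
b=\inf_k\Big(\frac{1-\sum_i\alpha_{k,i}}{2\eta_k}-L\Big),\qquad
a_i=\sup_k\Big(\frac{\alpha_{k,i}}{2\eta_k}+Lt\beta_{k,i}^2\Big)\quad(1\le i\le t),
$$

$$
\delta=b-\sum_{i=1}^ta_i,\qquad \kappa=\frac{9(t+1)\eta\gamma^2}{16\,\delta},\qquad \Lambda=\frac1\eta+\frac1\tau .
$$

**Assumption 1.** The estimator is variance-reduced, $\delta>0$ and $\kappa\le1/2$. A number $M\ge1$ bounds each of

$$
\|\mathcal X\|,\quad \sup_{A\in\mathcal K}\|A\|,\quad t,\quad \eta,\quad \frac{\eta}{\inf_k\eta_k},\quad \frac1{\eta\delta},\quad \varrho(A^0),\quad \Phi(A^0)+\frac{\eta\Gamma_0}{\tau}.
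$$

**Remark 2.** The parameter condition in [6, Lemma 2] is $\underline b>\sum_{j=1}^{t+1}(j+1)\bar a_j$, where $\underline b=b-\gamma/2$ and $\bar a_j\ge a_j+\gamma/2$. We read its lower and upper limits as infima and suprema, as descent at every iteration requires. The condition implies $\delta>\gamma(t+2)(t+3)/4$. Since $\eta\le1/(2\delta)$, it gives

$$
\kappa\le\frac{9(t+1)}{2(t+2)^2(t+3)^2}\le\frac1{16}.
$$

For $t=3$ it gives $\kappa\le1/50$.

**Assumption 2.** One of the following holds.

**(A)** Each regularizer has the form $h_n(B)=\frac12\langle B,\mathcal Q_nB\rangle+\phi_n(B)$. Here $\mathcal Q_n$ is self-adjoint with $0\preceq\mathcal Q_n\preceq M\,\mathrm{Id}$, and $\phi_n(B)=g_n(B^\top B)$ is proper, closed and convex with $g_n$ semialgebraic. Moreover,

$$
\|H_n(A)B^\top\|^2+\langle B,\mathcal Q_nB\rangle\ge\|B\|^2/M\qquad\text{for all }A\in\mathcal K\text{ and all }B,n. \tag{3}
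$$

**(B)** Each $h_n$ is semialgebraic.

**Remark 3.** A Tikhonov term with $\mathcal Q_n\succeq\mathrm{Id}/M$ makes (3) automatic. Case (A) allows one to add quadratic smoothness penalties, column-wise group lasso, nuclear norms, and bounds on the Frobenius, spectral or column norms. It also covers $h_n=0$ as long as $H_n^\top H_n\succeq I/M$. Nonnegativity constraints and entrywise $\ell_1$ penalties fall under (B).

**Constants.** In case (A), the letters $C,C_0,C_1,q$ denote constants that depend **only on $M$, $\ell$, and the format and degree of the $g_n$**. In case (B) they depend on $M$, $\ell$, $I_1,I_2,I_3$, and the format and degree of the $h_n$. The value of $C$ may change from line to line.

## 4 Convergence analysis

Assumption 1 is in force throughout this section.

### 4.1 Descent and occupation estimates

We use a Lyapunov function of the type in [3, 5, 6], and separate its pathwise descent from the noise. Let $w_i=\sum_{j=i}^{t+1}(a_j+\delta/(t+1))$, so that $w_1=b$. Define

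$$
Y_k=\Phi(A^k)+\sum_{i=1}^{t+1}w_id_{k+1-i}^2,\qquad Z_k=\frac{9\eta}{16\tau}\Gamma_k\qquad(k\le T),
$$

$$
D_k=\frac{\delta}{t+1}S_k+\frac\eta{16}\Gamma_k,\qquad \Xi_{k+1}=\frac\eta2\|e_k\|^2+\frac\eta{16}\Gamma_k\qquad(k<T).
$$

For $k\ge T$, set $Y_k=Y_T$, $Z_k=Z_T$ and $D_k=\Xi_{k+1}=0$. Put $\Psi_k=Y_k+Z_k$. All these variables are nonnegative, and $\Psi_0\le M$.

**Lemma 3.** *For all $j,k\ge0$,*

$$
Y_{k+1}\le Y_k-D_k+\Xi_{k+1},\qquad \mathbb E_k[\Xi_{k+1}+Z_{k+1}]\le Z_k+\kappa D_k, \tag{4}
$$

$$
\mathbb E_k\Psi_{k+1}\le\Psi_k-\tfrac12D_k,\qquad \mathbb E_j\sum_{k\ge j}D_k\le2\Psi_j. \tag{5}
$$

*For $k<T$,*

$$
S_k\le C\eta D_k,\quad 0\le Y_k-\Phi(A^k)\le CD_k,\quad Z_k\le\frac{9D_k}\tau,\quad \mathbb E_k\|e_k\|^2\le\frac{CD_k}\eta. \tag{6}
$$

*Proof.* Let $k<T$, $n=\xi_k$ and $\Delta=A_n^{k+1}-A_n^k$. The optimality condition of the proximal step is

$$
-\tilde\nabla_k-(A_n^{k+1}-\tilde A_n^k)/\eta_k\in\partial h_n(A_n^{k+1}). \tag{7}
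$$

As a function of block $n$, $f$ is convex with $L$-Lipschitz gradient. Therefore

$$
f(A^{k+1})\le f(A^k)+\langle\nabla_nf(\underline A^k),\Delta\rangle+\tfrac L2\|A_n^{k+1}-\underline A_n^k\|^2 .
$$

Adding the subgradient inequality from (7) and using Young's inequality gives

$$
\begin{aligned}
\Phi(A^{k+1})-\Phi(A^k)&\le-\langle e_k,\Delta\rangle-\frac{\|\Delta\|^2}{\eta_k}+\frac{\langle\tilde A_n^k-A_n^k,\Delta\rangle}{\eta_k}+\frac L2\|A_n^{k+1}-\underline A_n^k\|^2\\
&\le\frac\eta2\|e_k\|^2-b\,d_{k+1}^2+\sum_{i=1}^ta_id_{k+1-i}^2 .
\end{aligned}
$$

By the choice of the $w_i$, this is the first inequality in (4). Definition 2 gives

$$
\mathbb E_k[\Xi_{k+1}+Z_{k+1}]\le Z_k+\tfrac9{16}\eta\gamma^2S_k\le Z_k+\kappa D_k .
$$

Now (5) follows from $\kappa\le1/2$. Finally, (6) follows from the definitions, because $1/\delta\le M\eta$, $w_i\le1/(2\eta)$ and $\eta^2V_1\le\eta^2\gamma^2\le1$. ∎

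Condition (7) controls only the block just updated, and this is the block estimated in [6, Lemma 3]. The next lemma controls the full residual. Set $\varrho_k=\varrho(A^k)$ for $k<T$ and $\varrho_k=0$ otherwise. Write $[x]_s=\min(x,s^2)$.

**Lemma 4.** *For $j\ge0$ and $s\in(0,\infty]$,*

$$
\mathbb E_j\sum_{k\ge j}[\varrho_k^2]_s\le C[\varrho_j^2]_s+C\,\mathbb E_j\sum_{k\ge j}[D_k/\eta]_s .
$$

*Proof.* Write $\varrho_k^2=\sum_n\varrho_{n,k}^2$ according to the three blocks, and let $k+1<T$. If $\xi_k=n$, then (7) and $L\le1/(2\eta)$ give

$$
\varrho_{n,k+1}\le\|e_k\|+C\sqrt{S_{k+1}}/\eta .
$$

If $\xi_k\ne n$, then $\partial h_n(A_n^{k+1})=\partial h_n(A_n^k)$, so $\varrho_{n,k+1}\le\varrho_{n,k}+Cd_{k+1}$. By (6), for every $k$,

$$
\varrho_{n,k+1}^2\le\tfrac54\mathbf 1_{\{\xi_k\ne n\}}\varrho_{n,k}^2+2\|e_k\|^2\mathbf 1_{\{k<T\}}+CD_{k+1}/\eta .
$$

The truncation is nondecreasing, concave and subadditive. Since $\xi_k\ne n$ with probability $2/3$, Jensen's inequality and (6) yield

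$$
\mathbb E_k[\varrho_{n,k+1}^2]_s\le\tfrac56[\varrho_{n,k}^2]_s+C[D_k/\eta]_s+C\,\mathbb E_k[D_{k+1}/\eta]_s .
$$

Iterate this inequality and sum over $k$ and $n$. ∎

Taking $s=\infty$ gives $\mathbb E\sum_k\varrho_k^2\le C/\eta$, which recovers the rate in [6]. To improve it, we bound the descent spent inside a short interval of values. Noise can carry $Y_k$ back to such an interval many times, so the returns have to be counted.

**Lemma 5.** *Let $\mathcal J$ be an interval of length $a>0$. Call $k$ marked if $Y_k\in\mathcal J$, $Z_k\le a$ and $D_k\le a$. Then, for every $j$,*

$$
\mathbb E_j\sum_{k\ge j,\ k\text{ marked}}D_k\le284\,a\,(1+\Psi_j/a)^\kappa .
$$

*Proof.* We use only (4) and nonnegativity. By shifting and scaling, we may take $j=0$ and $a=1$. Put $\Sigma=\sum_kD_k$, so that $\mathbb E\Sigma\le2\Psi_0$.

Let $\sigma_1$ be the first marked index. Let $\sigma_{l+1}$ be the first marked $k>\sigma_l$ with $\sum_{\sigma_l\le i<k}D_i\ge70$. The number $N$ of finite $\sigma_l$ is almost surely finite, and the sum in the statement is at most $71N$.

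Fix $l$. On $\{\sigma_l<\infty\}$ and for $k\ge\sigma_l$, define

$$
u_k=2+\sum_{\sigma_l\le i<k}D_i,\qquad v_k=u_k-\sum_{\sigma_l\le i<k}\Xi_{i+1}-Z_k,\qquad m_k=\max(v_k,0)\,u_k^{\kappa-1}.
$$

Then $v_k\le u_k$, and $u_{k+1}$ is known at time $k$. If $v_k>0$, then (4) and Bernoulli's inequality give

$$
\mathbb E_kv_{k+1}\ge v_k+(1-\kappa)D_k\ge v_k\Big(1+(1-\kappa)\frac{D_k}{u_k}\Big)\ge v_k\Big(\frac{u_{k+1}}{u_k}\Big)^{1-\kappa}.
$$

If $v_k\le0$, then $m_k=0\le m_{k+1}$. Hence $m_k$ is a submartingale. It is dominated by the integrable variable $(2+\Sigma)^\kappa$, and $m_{\sigma_l}\ge2^{\kappa-1}$.

Suppose $k=\sigma_{l+1}<\infty$. Then $Y_k-Y_{\sigma_l}\ge-1$, so the pathwise inequality in (4) gives $v_k\le3$. Also $u_k\ge72$. Since $\kappa\le1/2$,

$$
m_k\le3\cdot72^{\kappa-1}\le2^{\kappa-2}.
$$

Optional stopping at $\sigma_{l+1}$ and dominated convergence now yield

$$
2^{\kappa-1}\,\mathbb P(N\ge l)\le2^{\kappa-2}\,\mathbb P(N\ge l)+\mathbb E\big[(2+\Sigma)^\kappa\mathbf 1_{\{N=l\}}\big].
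$$

Summing over $l$ and applying Jensen's inequality gives $\mathbb EN\le4(1+\Psi_0)^\kappa$. ∎

### 4.2 Near-critical values

**Theorem 1.** *Under Assumption 2, for every $s\in(0,1]$, the set*

$$
\{\Phi(A):A\in\mathcal K,\ \varrho(A)\le s\}
$$

*is covered by $C\log^q(e/s)$ intervals of length $s$.*

*Proof.* In case (B), the set $E=\{A:\|A\|\le M,\ \varrho(A)\le s\}$ is compact, because convex subdifferentials have closed graphs. The subgradient inequality defines it by a formula of bounded format and degree. By (2), Lemma 1 applies to $\Phi|_E$.

In case (A), we show that the $s$-stationary points lie near a family with boundedly many parameters.

*Step 1: the parameters.* Put $\nu=1/(M+M^4)$. Let $A\in\mathcal K$ with $\varrho(A)\le s$. Choose $N_n\in\partial\phi_n(A_n)$ so that the matrices $E_n=\nabla_nf(A)+\mathcal Q_nA_n+N_n$ satisfy $\sum_n\|E_n\|^2\le s^2$. Set

$$
U_n=A_n+\nu N_n,\qquad G_n=H_n(A)^\top H_n(A).
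$$

By Lemma 2, $A_n=\operatorname{prox}_{\nu\phi_n}(U_n)=U_nW_n$ with $\|W_n\|_2\le1$.

By (3), the self-adjoint map $B\mapsto BG_n+\mathcal Q_nB$ has its spectrum in $[1/M,1/\nu]$. So the linear map

$$
\mathcal N_n(B)=BW_n-\nu\big(BW_nG_n+\mathcal Q_n(BW_n)\big)
$$

has norm at most $1-\nu/M$. The definition of $E_n$ reads $U_n=\mathcal N_n(U_n)+\nu(X_{(n)}^\top H_n(A)+E_n)$. Therefore

$$
U_n=\mathcal S_n\big(X_{(n)}^\top H_n(A)+E_n\big),\qquad \mathcal S_n=\nu(\mathrm{Id}-\mathcal N_n)^{-1},\qquad\|\mathcal S_n\|_2\le M. \tag{8}
$$

There is an $r\in(0,1/4]$, depending only on $M$, with the following property. Under complex perturbations of $(G,W)$ of norm less than $4r$, we still have $\|W_n\|_2\le2$ and $\|\mathcal N_n\|_2\le1-\nu/(2M)$. On this neighborhood $\mathcal S_n$ is holomorphic in $(G,W)$, and $\|\mathcal S_n\|_2\le2M$.

Put $\sigma=1/(400M^5)$. Let $\Pi_n$ be the orthogonal projector onto the span of the right singular vectors of $X_{(n)}$ with singular value greater than $\sigma$. Then

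$$
\operatorname{rank}\Pi_n\le M^2/\sigma^2,\qquad\|(I-\Pi_n)X_{(n)}^\top\|_2\le\sigma .
$$

Define

$$
x_n=\Pi_nX_{(n)}^\top H_n(A),\qquad y_n=(I-\Pi_n)X_{(n)}^\top H_n(A).
$$

Since $\sum_n\|H_n(A)\|^2\le\|A\|^4$, we have $\|x\|,\|y\|\le M^3$. We call $u=(x,G,W)$ a parameter of $A$. The set $\mathcal P$ of all parameters of all such $A$ is bounded by $C$. It lies in a fixed real vector space of dimension at most $3\ell M^2/\sigma^2+6\ell^2$.

*Step 2: elimination of $y$.* Let $u'=(x',G',W')$ belong to the complexification of this space, at distance less than $4r$ from $\mathcal P$. Let $\mathcal S_n'$ be the map in (8) built from $(G',W')$. For complex $y'$ with $\|y'\|\le M^3$, put

$$
U_n(u',y')=\mathcal S_n'(x_n'+y_n'),\qquad A_n(u',y')=U_n(u',y')W_n',
$$

$$
\mathcal T_{u'}(y')_n=(I-\Pi_n)X_{(n)}^\top H_n(A(u',y')).
$$

We have $\|U(u',y')\|\le6M^4$ and $\|A(u',y')\|\le12M^4$, and $A(u',\cdot)$ is $4M$-Lipschitz. By bilinearity of the $H_n$,

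$$
\|\mathcal T_{u'}(y')\|\le144\sigma M^8\le M^3,\qquad\operatorname{Lip}(\mathcal T_{u'})\le96\sqrt3\,\sigma M^5\le\tfrac12 .
$$

So $\mathcal T_{u'}$ has a unique fixed point $y^*(u')$ in the ball. It is holomorphic in $u'$, being the uniform limit of the iterates of $\mathcal T_{u'}$ started at $0$. Hence $U^*(u')=U(u',y^*(u'))$ is holomorphic, bounded by $6M^4$, and real for real $u'$.

Let $u$ be a parameter of $A$. By (8), $\|U(u,y)-U\|\le Ms$ and $\|A(u,y)-A\|\le Ms$. Thus $\|\mathcal T_u(y)-y\|\le Cs$, and the contraction property gives $\|y-y^*(u)\|\le Cs$. We conclude that

$$
\|U^*(u)-U\|\le Cs. \tag{9}
$$

*Step 3: polynomial approximation.* Cover $\mathcal P$ by $C$ closed real balls of radius $r$ with centers in $\mathcal P$. It suffices to treat one such ball $\mathbb B$. Let $P$ be the Taylor polynomial of $U^*$ at its center, of degree $p=\lceil\log_2(1/s)\rceil+2$.

Apply Cauchy's estimate on complex lines through the center. It bounds the homogeneous term of degree $j$ by $6M^42^{-j}$ on the concentric complex ball of radius $2r$, whatever the dimension of the target. So $\|P-U^*\|\le Cs$ and $\|P\|\le C$ on that ball. A second application shows that $P$ is $C$-Lipschitz on $\mathbb B$.

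For $u\in\mathbb B$, define

$$
\hat A_n(u)=\operatorname{prox}_{\nu\phi_n}(P_n(u)),\qquad
\hat E_n(u)=\nabla_nf(\hat A(u))+\mathcal Q_n\hat A_n(u)+\frac{P_n(u)-\hat A_n(u)}\nu .
$$

Then $\hat E(u)\in\partial\Phi(\hat A(u))$. The map $\hat A$ is $C$-Lipschitz, and Lemma 2 gives $\|\hat A\|\le C$. If $u\in\mathbb B$ is a parameter of $A$, then (9), nonexpansiveness of the proximal map and (2) give

$$
\|\hat A(u)-A\|\le Cs,\qquad\|\hat E(u)\|\le C_1s,\qquad|\Phi(\hat A(u))-\Phi(A)|\le Cs^2. \tag{10}
$$

Let $E=\{u\in\mathbb B:\|\hat E(u)\|\le C_1s\}$, which is compact, and let $\psi=\Phi\circ\hat A$ on $E$. By (2),

$$
|\psi(u)-\psi(u')|\le Cs\|u-u'\|+C\|u-u'\|^2 .
$$

*Step 4: the format of $\psi$.* By Lemma 2 and uniqueness of the proximal point, $\hat A_n(u)=P_n(u)\hat W_n$, where $\hat W_n$ is any minimizer of

$$
W\longmapsto g_n\big(W^\top P_n(u)^\top P_n(u)W\big)+\tfrac1{2\nu}\|P_n(u)W-P_n(u)\|^2 .
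$$

The matrices $W$ and $P_n^\top P_n$ have at most $\ell^2$ entries. Minimality of $\hat W_n$ is therefore a first-order condition of format $C$ and degree $Cp$.

After the substitution $\hat A_n=P_n\hat W_n$, each of $\|\hat E\|^2$ and $f(\hat A)+\frac12\sum_n\langle\hat A_n,\mathcal Q_n\hat A_n\rangle$ is a single polynomial in $(u,\hat W)$ of degree at most $Cp$. The tensor and its size affect only the coefficients. Hence the graph of $\psi$ has format $C$ and degree $Cp$.

Lemma 1 covers $\psi(E)$ by $Cp^q$ intervals of length $Cs$. By (10), enlarging and subdividing these intervals proves the theorem. ∎

### 4.3 Iteration complexity

Put $\mu(s)=s^{1-\kappa}\log^q(e/s)$, with $q$ from Theorem 1.

**Lemma 6.** *Under Assumption 2, for $j\ge0$ and $s\in(0,1]$,*

$$
\mathbb E_j\sum_{k\ge j}[\varrho_k^2]_s\le C\Lambda(1+\Psi_j)\,\mu(s).
$$

*Proof.* Let $\Theta_k=\varrho_k^2+D_k/\eta$ and $F(s)=\mathbb E_j\sum_{k\ge j}[\Theta_k]_s$.

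Suppose $k<T$ and $\Theta_k\le s^2$. Then $\Phi(A^k)$ lies in one of the intervals of Theorem 1. By (6), $k$ is marked for an enlargement of that interval of length $a=C\eta\Lambda s\ge s$. Summing Lemma 5 over the intervals gives

$$
\mathbb E_j\sum_{k\ge j}\frac{D_k}\eta\mathbf 1_{\{\Theta_k\le s^2\}}\le C\Lambda(1+\Psi_j)\,\mu(s). \tag{11}
$$

By Lemma 4, there is $C_0\ge1$ such that

$$
F(s)\le C_0s^2+C_0\,\mathbb E_j\sum_{k\ge j}[D_k/\eta]_s. \tag{12}
$$

Put $B=2C_0$. For $1/B<s\le1$, (5) and (12) give $F(s)/\mu(s)\le C\Lambda(1+\Psi_j)$. For $s\le1/B$, we use

$$
[D_k/\eta]_s\le\frac{D_k}\eta\mathbf 1_{\{\Theta_k\le B^2s^2\}}+B^{-2}[\Theta_k]_{Bs}.
$$

Insert this in (12), apply (11) at $Bs$, and note that $\mu(Bs)\le B\mu(s)$. The result is

$$
\frac{F(s)}{\mu(s)}\le C\Lambda(1+\Psi_j)+\frac12\,\frac{F(Bs)}{\mu(Bs)} .
$$

Iterating until the argument exceeds $1/B$ proves the lemma. ∎

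Let $N_\varepsilon=\#\{0\le k<T:\varrho(A^k)>\varepsilon\}$. When $T=\infty$, this counts every iterate of the run that is not $\varepsilon$-stationary. In particular, it bounds the index of the first one that is.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) For every $\varepsilon\in(0,1]$,*

$$
\mathbb EN_\varepsilon\le(\mathbb EN_\varepsilon^2)^{1/2}\le C\Lambda\,\varepsilon^{-1-\kappa}\log^q(e/\varepsilon).
$$

*(ii) Draw two indices uniformly from $\{0,\dots,K-1\}$, independently of each other and of the run. Let $\hat k$ be the one with the smaller residual. Then*

$$
\mathbb E\big[\operatorname{dist}(0,\partial\Phi(A^{\hat k}))^2\,\mathbf 1_{\{T\ge K\}}\big]\le C\Lambda^2\,K^{-2/(1+\kappa)}\log^{2q+1}(eK).
$$

*In case (A), $C$ and $q$ are independent of $I_1,I_2,I_3$. In both cases they are uniform over $\|\mathcal X\|\le M$.*

*Proof.* (i) Put $\mathcal B_\varepsilon=\Lambda\mu(\varepsilon)/\varepsilon^2$, which is at least $\Lambda$. Lemma 6 gives

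$$
\mathbb E_j\,\#\{k\ge j:\varrho_k>\varepsilon\}\le C(1+\Psi_j)\mathcal B_\varepsilon .
$$

In particular, $\mathbb EN_\varepsilon\le C\mathcal B_\varepsilon$.

For $j<T$, apply (2) to $A^j$ and $A^0$ and use (6). This gives $\Psi_j\le C(1+\varrho_j^2+D_j/\tau)$. Since $\mathbb E\sum_j\varrho_j^2\le C/\eta$ and $\mathbb E\sum_jD_j\le2M$,

$$
\mathbb E\sum_j\mathbf 1_{\{\varrho_j>\varepsilon\}}(1+\Psi_j)\le C(\mathbb EN_\varepsilon+\Lambda)\le C\mathcal B_\varepsilon. \tag{13}
$$

Finally,

$$
N_\varepsilon^2\le2\sum_j\mathbf 1_{\{\varrho_j>\varepsilon\}}\,\#\{k\ge j:\varrho_k>\varepsilon\}.
$$

Conditioning at time $j$ and using (13) yields $\mathbb EN_\varepsilon^2\le C\mathcal B_\varepsilon^2$.

(ii) Let $\hat\varrho$ be the minimum of $\varrho_k$ over the two indices. Then $\mathbb P(\hat\varrho>\varepsilon)\le\mathbb EN_\varepsilon^2/K^2$. With $\varepsilon_0=K^{-1/(1+\kappa)}$, part (i) gives

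$$
\mathbb E\min(\hat\varrho^2,1)\le\varepsilon_0^2+\frac{C\Lambda^2}{K^2}\int_{\varepsilon_0}^1\varepsilon^{-1-2\kappa}\log^{2q}(e/\varepsilon)\,d\varepsilon\le C\Lambda^2\varepsilon_0^2\log^{2q+1}(eK).
$$

For the remaining part, use Lemma 4 with $s=\infty$, then (5), and then (13) with $\varepsilon=1$:

$$
\mathbb E[\hat\varrho^2\mathbf 1_{\{\hat\varrho>1\}}]\le\frac2{K^2}\mathbb E\sum_j\mathbf 1_{\{\varrho_j>1\}}\sum_{k\ge j}\varrho_k^2\le\frac C{K^2}\mathbb E\sum_j\mathbf 1_{\{\varrho_j>1\}}\Big(\varrho_j^2+\frac{\Psi_j}\eta\Big)\le\frac{C\Lambda^2}{K^2}.
$$

Adding the two bounds proves (ii). ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(i) Under the parameter condition of [6], $\mathbb EN_\varepsilon=\tilde O(\varepsilon^{-17/16})$. For $t=3$, $\mathbb EN_\varepsilon=\tilde O(\varepsilon^{-51/50})$.*

*(ii) Divide all stepsizes by $\sqrt{\log(e/\varepsilon)}$, and suppose that the estimator constants are unchanged, as in Remark 1. Then, with the original value of $\Lambda$,*

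$$
\mathbb EN_\varepsilon\le C\Lambda\,\varepsilon^{-1}\log^{q+1/2}(e/\varepsilon).
$$

*(iii) If $\operatorname{dom}\Phi\subset\mathcal K$, then $T=\infty$. If $\sum_nh_n(A_n)\ge\frac\lambda2\|A\|^2$ with $\lambda>0$ and $\mathcal K=\{\|A\|\le M\}$, then $\mathbb P(T<\infty)\le2\Psi_0/(\lambda M^2)$.*

*Proof.* Part (i) follows from Remark 2.

For (ii), multiply the stepsizes by $\theta\in(0,1]$. The new value of $\delta$ is at least $\delta/\theta$, and the new value of $\kappa$ is at most $\theta^2/2$. Assumption 1 persists with the same $M$. For $\theta^{-2}=\log(e/\varepsilon)$ we have $\varepsilon^{-\theta^2/2}\le\sqrt e$, and $\Lambda$ grows by a factor of at most $1/\theta$.

For (iii), all iterates lie in $\operatorname{dom}\Phi$. In the second case, $\Psi_T\ge\lambda M^2/2$ on $\{T<\infty\}$, and the maximal inequality applies to the nonnegative supermartingale $\Psi_k$. ∎

## 5 Lower bounds

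Both examples have $R=L_1=I_3=1$. We identify $\mathcal X$ with a matrix and write $A=(x,y,z)$, where $z$ is a scalar.

### 5.1 Optimality of the exponent one

**Proposition 1.** *Let $\varepsilon\in(0,1]$, $\mathcal X=\operatorname{diag}(2+\varepsilon,2-\varepsilon)$ and $h_n=\frac12\|\cdot\|^2$. Start from $x^0=y^0=(1,1)/\sqrt2$ and $z^0=1$. Suppose Assumption 1 holds with $\Gamma_0=0$ and $\mathcal K\supset\{\|A\|\le2\}$. Then, with probability at least $1/2$, no iterate with $k\le c/(\eta\varepsilon)$ is $\varepsilon$-stationary. Here $c>0$ depends only on $M$.*

*Proof.* Put $v^3=|z|\,\|x\|\,\|y\|$. The inequality of arithmetic and geometric means gives

$$
\Phi(A)-\Phi(A^0)\ge\tfrac12v^6-(2+\varepsilon)v^3+\tfrac32v^2=\tfrac12v^2(v-1)^2(v^2+2v+3)-\varepsilon v^3 .
$$

This is at least $-8\varepsilon$ for $v\le2$, and it is nonnegative for $v\ge2$. Hence $\Psi_0-\inf\Phi\le8\varepsilon$. Also $\Psi_K\ge\inf\Phi+\delta d_{\min(K,T)}^2$. Summing (5) and using (6), we obtain

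$$
\mathbb E\sum_{k\le\min(K,T)}d_k^2\le C\eta\varepsilon .
$$

Differentiating $\Phi$ along a simultaneous rotation of $x$ and $y$ gives

$$
\varrho(A)\ge\frac{2\varepsilon\,|z(x_1y_2+x_2y_1)|}{\sqrt{\|x\|^2+\|y\|^2}} .
$$

The right side equals $\sqrt2\,\varepsilon$ at $A^0$. So $\varrho>\varepsilon$ on a ball about $A^0$ whose radius $r_0\le1/4$ is an absolute constant. This ball lies in $\mathcal K$.

Leaving the ball within $K$ iterations requires $r_0^2\le K\sum_{k\le\min(K,T)}d_k^2$. By Markov's inequality, this has probability at most $CK\eta\varepsilon/r_0^2$. ∎

### 5.2 General convex regularizers

The next example confines the iterates to a long winding valley, in the spirit of Whitney's counterexample in Sard theory [20].

**Proposition 2.** *For every sufficiently large $m$, put $\varepsilon=m^{-5}2^{-m-2}$. There is an instance of size $2m\times2m\times1$ satisfying Assumptions 1 and 2(B), with $M=4$, $\Lambda=9$, $\kappa=0$ and $T=\infty$, on which every run needs at least*

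$$
c\,\varepsilon^{-2}\log^{-11}(1/\varepsilon)
$$

*iterations to reach an $\varepsilon$-stationary point. The constant $c>0$ is absolute.*

*Proof.* All implied constants in this proof are absolute. Put $\zeta=m^{-2}$ and $\sigma=(2m)^{-1/2}$. In $\mathbb C^m=\mathbb R^{2m}$, define

$$
\omega(\theta)=m^{-1/2}\big(e^{\mathrm i2^j\theta}\big)_{j=0}^{m-1},\qquad p(\theta)=(1+\zeta\sin\theta)\,\omega(\theta),\qquad\mathcal C=\operatorname{conv}p([0,1]).
$$

The set $\mathcal C$ is compact and semialgebraic, being the convex hull of a polynomial image of a circular arc.

Let $\mathcal X=\sigma I_{2m}$. Let $h_1$ and $h_2$ be the indicator function of $\mathcal C$, and let $h_3$ be that of $\{\sigma\zeta\}$. On $\mathcal K=\operatorname{dom}\Phi$,

$$
\Phi=\tfrac12+\sigma^2\zeta\,\varphi(x,y),\qquad\varphi(x,y)=-\langle x,y\rangle+\tfrac\zeta2\|x\|^2\|y\|^2 .
$$

Start from $x=y=\omega(0)$ and $z=\sigma\zeta$. Use exact block gradients, zero inertia, $t=\tau=1$, $L=2$ and $\eta_k=1/8$. Then $\delta=2$, and the stated assumptions hold.

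The proof of Lemma 3 gives $\Phi(A^{k+1})\le\Phi(A^k)-2d_{k+1}^2$, so $\sum_kd_k^2\le1$. Since $\varphi$ is convex in each block, the polygonal path through the iterates stays in

$$
\mathcal V=\{(x,y)\in\mathcal C^2:\varphi(x,y)\le-1+\zeta/2\}.
$$

*The set $\mathcal V$ is thin.* On $\mathcal V$ we have $\langle x,y\rangle\ge1-\zeta$ and $\|x\|,\|y\|\le1+\zeta$. Hence $\|x-y\|=O(1/m)$. Since $y\in\mathcal C$, some $\theta$ satisfies $\langle x,p(\theta)\rangle\ge1-\zeta$. So $x$ lies within $O(1/m)$ of the curve $\omega$.

*Stationary points lie near the end of the curve.* Let $(x,y)\in\mathcal V$ be $\varepsilon$-stationary. Every tangent direction $v$ of $\mathcal C^2$ at this point satisfies

$$
\langle\nabla\varphi,v\rangle\ge-\zeta2^{-m-1}\|v\|. \tag{14}
$$

Write $x=\sum_i\pi_ip(\theta_i)$ as a convex combination with all $\pi_i>0$, and do the same for $y$. The direction $(x-p(\theta_i),0)$ is tangent, and $\nabla_x\varphi=-y+O(\zeta)$. So (14) gives

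$$
\langle\nabla_x\varphi,p(\theta_i)\rangle\le-1+O(\zeta),\qquad\|p(\theta_i)-y\|=O(1/m). \tag{15}
$$

The symmetric statements hold for $y$.

Suppose that no parameter in either combination equals $1$. Increasing all parameters at unit speed then gives a tangent direction $(\dot x,\dot y)$, with

$$
\dot x=\Omega x+\zeta\sum_i\pi_i\cos\theta_i\,\omega(\theta_i),\qquad\Omega=\operatorname{diag}(\mathrm i2^j),
$$

and likewise for $\dot y$. Its norm is at most $\sqrt2\,2^m$. The part $(\Omega x,\Omega y)$ generates a simultaneous rotation, which leaves $\varphi$ unchanged. By (15), for large $m$,

$$
\langle\nabla\varphi,(\dot x,\dot y)\rangle\le-2\zeta\cos(1)\,(1-O(\zeta))\le-\zeta .
$$

This contradicts (14). So some parameter equals $1$, and (15) with $\|x-y\|=O(1/m)$ gives $\|x-\omega(1)\|=O(1/m)$.

*The path is long.* If $2^{-m}\le|\theta-\theta'|\le1$, then $2^j|\theta-\theta'|\in[1/2,1]$ for some $0\le j<m$. Therefore

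$$
\|\omega(\theta)-\omega(\theta')\|\ge2\sin(1/4)/\sqrt m>0.49/\sqrt m .
$$

Consider closed tubes about subarcs of $\omega$, with a common radius $O(1/m)$ large enough for the two preceding steps. If two parameter intervals are at least $2^{-m}$ apart, their tubes are at least $0.4/\sqrt m$ apart.

Follow the path of $x$ up to the first $\varepsilon$-stationary iterate, of index $K$. It must meet the tube of each interval $[2j2^{-m},(2j+1)2^{-m}]$ with $1\le j<2^{m-1}$. Otherwise the tubes of the two remaining parts of $[0,1]$ would disconnect it. Its length is thus at least $0.4(2^{m-1}-2)/\sqrt m$.

Since $\sum_kd_k^2\le1$, the Cauchy–Schwarz inequality gives $K\ge c\,4^m/m$. The claim follows from $4^m=\varepsilon^{-2}m^{-10}/16$ and $m\le\log_2(1/\varepsilon)$. ∎

## 6 Conclusion

For Tikhonov-type regularizers, Midas-LL1 has complexity $\tilde O(\varepsilon^{-17/16})$ under the parameter condition of [6], and $\tilde O(\varepsilon^{-1})$ with slightly smaller stepsizes. These bounds are uniform over tensors of bounded norm and of all sizes, and the exponent $1$ is optimal for the method.

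The results have three limitations. The constant $C$ and the logarithmic power $q$ come from quantifier elimination and are large, so the gain over $O(\varepsilon^{-2})$ concerns high accuracy. For nonnegativity constraints we obtain the new exponents only with size-dependent constants. Finally, we have not determined whether the factor $\varepsilon^{-\kappa}$ is necessary for a fixed stepsize.
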